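\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Real}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BER}{\mathrm{BER}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\argmax}{\operatorname{argmax}}
\allowdisplaybreaks

\title{A Complete Characterisation of Consistent Logit Adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers for long-tailed data are often trained with a softmax cross-entropy modified by class weights, pairwise margins and temperatures.
Menon et al.\ gave one family of weights and margins that is Fisher consistent for the balanced error, with a converse only for two classes.
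In this paper, we determine \emph{all} consistent choices of weights, margins and temperatures for three or more classes.
They form exactly two families, which intersect in the known one up to a rescaling of the logits.
The first adds a particular per-class margin to the logit adjusted loss.
The second gives each class its own temperature, and so combines consistency with any prescribed class margins on separable data.
Both satisfy an explicit regret bound.
We also determine which losses can be repaired by post-hoc adjustment, and which cost matrices admit a consistent loss of this form.
\end{abstract}

\section{Introduction}

When most labels are rare, a classifier can have low error while ignoring them.
Long-tail learning therefore measures performance by the \emph{balanced error}, the mean of the per-class error rates.
A popular way to target it is to modify the softmax cross-entropy, by weighting the classes~\citep{Xie:1989}, adding margins to the logits~\citep{Cao:2019,Tan:2020}, or scaling the logits by temperatures~\citep{Ye:2020,Kini:2021,Behnia:2023}.

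A basic requirement on such a loss is \emph{consistency}: minimising its risk should minimise the balanced error.
\citet[Theorem 1]{Menon:2021} proved that, for class priors $\pi$ and any positive vector $\delta$, the weights $\delta_y/\pi_y$ and margins $\log(\delta_j/\delta_y)$ are consistent.
Later work carried this sufficient condition to other metrics and losses, and ruled out some particular alternatives~\citep{Li:2021,Narasimhan:2021,Zhang:2024,Cortes:2025b}.
To our knowledge, the set of consistent choices has not been determined for any number of classes above two.

In this paper, we determine this set.
Our contributions are:
(i) we give a necessary and sufficient condition for consistency, allowing arbitrary weights, pairwise margins and pairwise temperatures (Theorem~\ref{thm:main}), and a regret bound for every consistent choice (Theorem~\ref{thm:regret});
(ii) we obtain two new families of consistent losses, and settle the status of several existing ones (Table~\ref{tbl:summary}), including whether post-hoc adjustment can repair a given set of margins (\S\ref{sec:posthoc});
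(iii) we extend the analysis to arbitrary cost matrices and to the generalised cross-entropy (\S\ref{sec:extensions}).

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Method} & \textbf{Margin} $\Delta_{yj}$ & \textbf{Scale} & \textbf{Consistent iff} & \textbf{Loss due to}\\
\midrule
Logit adjusted & $\log\frac{\delta_j}{\delta_y}$ & $1$ & $\alpha_y\propto\delta_y/\pi_y$ & \citet{Menon:2021}\\
Adaptive & $m_y$ & $1$ & never & \citet{Cao:2019}\\
Equalised & $m_j$ & $1$ & never & \citet{Tan:2020}\\
Adjusted + adaptive & $\log\frac{\pi_j}{\pi_y}+\pi_y^{-1/4}$ & $1$ & never & \citet{Menon:2021}\\
Label temperature & $0$ & $\gamma_y$ & $\alpha_y\propto 1/(\gamma_y\pi_y)$ & \citet{Behnia:2023}\\
\midrule
Shifted & $\log\frac{\delta_j}{\delta_y+t}$ & $1$ & $\alpha_y\propto\delta_y/\pi_y$ & This paper\\
Tempered & $\log\frac{\delta_j}{\delta_y}$ & $\gamma_y$ & $\alpha_y\propto\delta_y/(\gamma_y\pi_y)$ & This paper\\
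\bottomrule
\end{tabular}
\caption{The class weights $\alpha$ that make each loss consistent for the balanced error, for $L\ge3$ classes and non-constant $m$ and $\pi$. Here $y$ is the true label and $j$ a competitor. Up to a common rescaling of the logits, the last two rows contain every consistent loss of the form~\eqref{eqn:loss}.}
\label{tbl:summary}
\end{table}

\section{Problem setup and related work}
\label{sec:setup}

Fix labels $[L]=\{1,\dots,L\}$ with $L\ge3$, class priors $\pi_y>0$, and an instance space $\mathcal X$ with at least two points and measurable singletons.
A scorer $f\colon\mathcal X\to\Real^L$ predicts $h_f(x)\in\argmax_y f_y(x)$, with ties broken by any fixed rule.
For a distribution $\Pr$ with priors $\pi$ and a loss $\ell$, let
\[
\BER(f)=\frac1L\sum_{y\in[L]}\Pr\big(h_f(x)\ne y\mid y\big),
\qquad
R_\ell(f)=\E\,\ell(y,f(x)).
\]
The regrets $\reg_\BER(f)$ and $\reg_\ell(f)$ are the excesses of these quantities over their infima among measurable scorers.
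We call $\ell$ \emph{consistent} if, for every $\Pr$ with priors $\pi$, $\reg_\ell(f_n)\to0$ implies $\reg_\BER(f_n)\to0$.

We study the convex losses
\begin{equation}
\label{eqn:loss}
\ell(y,f)=\alpha_y\cdot\log\Big[1+\sum\nolimits_{j\ne y}e^{\Delta_{yj}+\gamma_{yj}f_j-\beta_{yj}f_y}\Big],
\end{equation}
with \emph{weights} $\alpha_y>0$, \emph{margins} $\Delta_{yj}\in\Real$, and \emph{scales} (inverse temperatures) $\beta_{yj},\gamma_{yj}>0$.
This form covers two lines of work.

\textbf{Additive adjustment}.
With all scales equal to $1$, \eqref{eqn:loss} is the \emph{pairwise margin loss} of \citet{Menon:2021}.
Their Theorem 1 shows that it is consistent whenever, for some $\delta\in\Real^L_{>0}$,
\begin{equation}
\label{eqn:menon}
\alpha_y=\delta_y/\pi_y,\qquad\Delta_{yj}=\log(\delta_j/\delta_y).
\end{equation}
The choice $\delta=\pi$ is their logit adjusted loss, also proposed by \citet{Ren:2020}.
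\citet{Narasimhan:2021} and \citet{Zhang:2024} give analogues for class-weighted errors.
\citet{Cortes:2025b} prove that the unweighted loss with margins $\tau\log(\pi_j/\pi_y)$ is inconsistent for $\tau\ne1$.
They also give regret bounds for logit adjustment and for class weighting, and extend both to the generalised cross-entropy.

\textbf{Multiplicative adjustment}.
On separable data, weights and additive margins do not affect the limiting direction of a linear classifier, whereas scales do~\citep{Kini:2021}.
The losses of \citet{Ye:2020} and \citet{Kini:2021} attach a scale to each logit, i.e., $\gamma_{yj}=\gamma_j$ and $\beta_{yj}=\gamma_y$.
\citet[Lemma 1]{Li:2021} show that these are inconsistent unless all scales agree.
\citet{Behnia:2023} and \citet{Cortes:2025a,Cortes:2025b} instead attach the scale to the true label, i.e., $\beta_{yj}=\gamma_{yj}=\gamma_y$.
The consistency analysis of this loss in \citet{Cortes:2025b} takes all scales equal to $1$.

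\textbf{Limitations of existing results}.
Exact conditions are available for two classes: see \citet{Scott:2012} for unequal scales, and the appendix of \citet{Menon:2021} for margins.
They do not settle the multiclass question, since a loss can be consistent on every pair of labels and fail on three (\S\ref{sec:markov}).
The multiclass criteria of \citet{Wang:2024} concern losses that treat the labels symmetrically, such as a constant margin, whereas long-tail losses are asymmetric by design.

\section{Consistency of margin losses: a Markov chain view}
\label{sec:markov}

We first make the usual reduction to a single instance~\citep{Zhang:2004,Bartlett:2006}.
Let $\mu=\frac1L\sum_y\Pr(\cdot\mid y)$, and let $q_y(x)=\frac1L\frac{d\Pr(\cdot\mid y)}{d\mu}(x)$ be the class-probabilities under uniform priors.
For $q$ in the probability simplex $\mathcal S$ and $f\in\Real^L$, put
\[
C(q,f)=\sum\nolimits_y\pi_yq_y\,\ell(y,f),\qquad C^*(q)=\inf\nolimits_f C(q,f).
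\]
Then
\begin{equation}
\label{eqn:regrets}
\reg_\BER(f)=\E_\mu\big[\max\nolimits_y q_y-q_{h_f}\big],
\qquad
\reg_\ell(f)=L\cdot\E_\mu\big[C(q,f)-C^*(q)\big].
\end{equation}

For general margins there is no convenient formula for the minimiser of $C(q,\cdot)$.
We therefore fix $f$ and ask for which $q$ it is optimal, as one does for proper composite losses~\citep{Reid:2010}.
Suppose $\beta_{yj}=\gamma_{yj}$, which will turn out to be necessary, and let
\[
G_{yj}(f)=\pi_y\cdot\partial\ell(y,f)/\partial f_j .
\]
The off-diagonal entries of $G(f)$ are positive.
Its rows sum to zero, because the loss depends only on differences of logits.
So $G(f)$ generates an irreducible Markov chain on the labels, which has a unique stationary distribution $Q(f)>0$.
Since $\nabla_fC(q,f)=G(f)^\top q$, convexity gives
\begin{equation}
\label{eqn:stationary}
f\text{ minimises }C(q,\cdot)\iff q=Q(f).
\end{equation}
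\citet{Maystre:2015} use a similar reading of the likelihood equations of choice models.

Consistency forces $Q_i(f)=Q_j(f)$ when $i$ and $j$ tie for the \emph{largest} logit.
But $Q$ is analytic, so the equality must persist whenever $f_i=f_j$.
We may thus send a third logit to $+\infty$ or to $-\infty$, and read off constraints on the parameters from the two limits.

A small example shows the effect of a third label.
Take a pairwise margin loss with $L=3$, uniform priors and unit weights.
Let $\Delta_{13}=\Delta_{31}=\log4$, and let all other margins be zero.
On each pair of labels this is a symmetric logistic loss, which is consistent.
At $f=(\log3,\log4,\log3)$, however, $q\propto(57,40,57)$ satisfies $q_yG_{yj}=q_jG_{jy}$ for all $y,j$.
Hence $f$ is optimal for this $q$, yet it predicts the least likely label.

\section{The consistent margin losses}

We now state the characterisation, and then apply it to losses from the literature.
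All proofs are in the appendices.

\subsection{A necessary and sufficient condition}

\begin{theorem}
\label{thm:main}
Let $L\ge3$.
The loss~\eqref{eqn:loss} is consistent for the balanced error if and only if there are $\delta,\gamma\in\Real^L_{>0}$ and $t>-\min_y\delta_y$ such that, for all $j\ne y$,
\begin{equation}
\label{eqn:family}
\alpha_y=\frac{\delta_y}{\gamma_y\pi_y},\qquad
\Delta_{yj}=\log\frac{\delta_j}{\delta_y+t},\qquad
\beta_{yj}=\gamma_{yj}=\gamma_y,
\end{equation}
and at least one of the following holds:
\[
\text{\emph{(shifted family)}}\quad\gamma_1=\dots=\gamma_L;
\qquad\qquad
\text{\emph{(tempered family)}}\quad t=0.
\]
\end{theorem}

The family~\eqref{eqn:menon} is the case $t=0$, $\gamma\equiv1$.
It is therefore incomplete even among pairwise margin losses, where it misses exactly the one parameter $t$.
Observe also that one may shift the margins or vary the scales, but doing both destroys consistency.

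Fisher consistency is sometimes defined by asking only that exact minimisers of $R_\ell$ minimise the balanced error.
When $\beta_{yj}=\gamma_{yj}$, and in particular for the pairwise margin loss, our proof of necessity uses only exact minimisers.
The two definitions then give the same answer.

Sufficiency holds in a quantitative form. Write $t_+=\max(t,0)$.

\begin{theorem}
\label{thm:regret}
For every loss in the shifted or tempered family, every $\Pr$ with priors $\pi$, and every scorer $f$,
\[
\reg_\BER(f)\le\sqrt{\frac KL\cdot\reg_\ell(f)},
\qquad
K=\frac{2\gamma_{\max}}{\delta_{\min}}\Big(1+\frac{t_+}{\delta_{\min}}\Big).
\]
\end{theorem}

For the logit adjusted loss, the coefficient of $\sqrt{2\,\reg_\ell(f)}$ is $(L\pi_{\min})^{-1/2}$.
In the same normalisation, the coefficient in \citet{Cortes:2025b} is $(L\pi_{\min})^{-1}$, so the greater generality costs nothing in this case.

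\subsection{Comparison to existing additive margins}

With three or more labels, any two labels can be compared against a third.
If the margins in~\eqref{eqn:family} depend only on $y$, or only on $j$, such a comparison shows that $\delta$ is constant, and then so are the margins.
Thus \emph{no} class weights make a non-constant adaptive or equalised margin consistent.
For two classes, by contrast, suitable weights always exist.

\citet{Menon:2021} obtained their best results on iNaturalist with $\Delta_{yj}=\log(\pi_j/\pi_y)+m_y$, where $m_y=\pi_y^{-1/4}$, and suggested a formal study of such combinations.
For margins of this form, \eqref{eqn:family} forces $\delta\propto\pi$, and then requires $\pi_y(1-e^{-m_y})$ to be independent of $y$.
As $(1-e^{-z})/z^4$ is strictly decreasing on $z>0$, their choice is inconsistent for all non-uniform priors.
The consistent choices are exactly the constant weights together with
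\begin{equation}
\label{eqn:shifted}
\Delta_{yj}=\log\frac{\pi_j}{\pi_y}+\log\frac{1}{1-\lambda\pi_{\min}/\pi_y},\qquad\lambda<1 .
\end{equation}
For $\lambda\in(0,1)$ the extra margin is positive and larger for rarer classes, as \citet{Cao:2019} advocate.
It leaves the constant in Theorem~\ref{thm:regret} unchanged.

\subsection{Comparison to existing temperature schemes}

With zero margins and scales $\gamma_y=1/\rho_y$, Theorem~\ref{thm:main} requires $\alpha_y\propto\rho_y/\pi_y$.
The class-aware cross-entropy of \citet{Cortes:2025b} uses $\alpha_y=1/\pi_y$.
It is thus inconsistent whenever the $\rho_y$ differ, and multiplying its weights by $\rho_y$ repairs it.

The results of \citet{Kini:2021} and \citet{Li:2021} suggest a conflict: scales are needed to control class margins on separable data, but they break consistency.
The tempered family avoids this conflict.

\begin{corollary}
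\label{cor:separable}
For any $\rho\in\Real^L_{>0}$, the loss
\begin{equation}
\label{eqn:tempered}
\ell(y,f)=\log\Big[1+\sum\nolimits_{j\ne y}\frac{\pi_j\rho_y}{\pi_y\rho_j}\cdot e^{(f_j-f_y)/\rho_y}\Big]
\end{equation}
is consistent for the balanced error.
Further, take scorers $f_y(x)=w_y^\top\Phi(x)$ with fixed $\Phi\colon\mathcal X\to\Real^D$, and a finite sample $\{(x_n,y_n)\}$ that one of them strictly separates.
If $W_M$ minimises the empirical risk over $\|W\|_F\le M$, then $W_M/M\to\widehat W/\|\widehat W\|_F$ as $M\to\infty$, where
\[
\widehat W=\operatorname{argmin}\big\{\|W\|_F:\ (w_{y_n}-w_j)^\top\Phi(x_n)\ge\rho_{y_n}\text{ for all $n$ and $j\ne y_n$}\big\}.
\]
\end{corollary}

The limit follows from the standard argument of \citet{Rosset:2003}, and the same constraints appear in \citet{Behnia:2023}.
The new point is that a consistent multiclass loss attains it, for every $\rho$.

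\section{Post-hoc repair of inconsistent losses}
\label{sec:posthoc}

One may hope to rescue an inconsistent loss by reweighting it and predicting $\argmax_y(f_y(x)+b_y)$ for fixed offsets $b$.
For two classes this always works.
In general, it works only for margins with additive structure.

\begin{corollary}
\label{cor:posthoc}
Fix the margins $\Delta$ of a pairwise margin loss, with $L\ge3$.
There are weights $\alpha$ and offsets $b$ that make this procedure consistent if and only if $\Delta_{yj}=r_y+r'_j$ for all $j\ne y$, where the numbers $m_y=r_y+r'_y$ are all positive, all negative, or all zero.
In the first two cases, the only solutions are
\[
\alpha_y\propto\frac1{\pi_y\,|1-e^{-m_y}|},\qquad b_y=r'_y+\log|1-e^{-m_y}|+\mathrm{const}.
\]
\end{corollary}

For example, an adaptive margin $\Delta_{yj}=m_y>0$ becomes consistent with weights $1/(\pi_y(1-e^{-m_y}))$ and offsets $\log(1-e^{-m_y})$.

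\section{Discussion and extensions}
\label{sec:extensions}

\textbf{General costs}.
In structured prediction, pairwise margins are used to encode the cost of each confusion~\citep{Gimpel:2010}.
Let $c(y,j)$ be the cost of predicting $j$ for true label $y$, with $c(y,y)=0$ and $c(y,j)>0$ otherwise.
Define consistency for $c$ by replacing $\BER(f)$ with $\E\,c(y,h_f(x))$.
Although~\eqref{eqn:loss} has a margin for every cost, it can only target costs that depend on the true label alone.

\begin{theorem}
\label{thm:costs}
Let $L\ge3$.
The loss~\eqref{eqn:loss} is consistent for $c$ if and only if there are numbers $c_y$ with $c(y,j)=c_y$ for all $j\ne y$, and the condition of Theorem~\ref{thm:main} holds with $c_y$ in place of $1/\pi_y$.
\end{theorem}

In particular, with the argmax prediction, no choice of parameters is consistent for the ordinal cost $|y-j|$, or for the Hamming cost on two or more bits.

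\textbf{Generalised cross-entropy}.
For $\nu\in(0,1)$, consider
\begin{equation}
\label{eqn:gce}
\ell(y,f)=\frac{\alpha_y}{\nu}\bigg(1-\Big[1+\sum\nolimits_{j\ne y}e^{\Delta_{yj}+\gamma_y(f_j-f_y)}\Big]^{-\nu}\bigg).
\end{equation}
This loss is not convex, so a stationary point need not be a minimiser.
Call it \emph{first-order consistent} if $\argmax_yf_y\subseteq\argmax_yq_y$ whenever $q>0$ and $\nabla_fC(q,f)=0$.
Let $\delta_{(1)}\le\delta_{(2)}$ be the two smallest entries of $\delta$, and set
\[
T_\nu(\delta)=\inf_{\rho>1}\frac{(\rho^p-1)(\delta_{(1)}\rho+\delta_{(2)})}{\rho^{1+p}-1},
\qquad p=\frac{1-\nu}{1+\nu}.
\]
This is positive, since the ratio has positive limits at $1$ and at $\infty$.

\begin{theorem}
\label{thm:gce}
Let $L\ge3$.
The loss~\eqref{eqn:gce} is first-order consistent if and only if $\gamma_1=\dots=\gamma_L$ and
\[
\alpha_y=\frac{\delta_y}{\pi_y(\delta_y+t)^\nu},\qquad\Delta_{yj}=\log\frac{\delta_j}{\delta_y+t}
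\]
for some $\delta\in\Real^L_{>0}$ and $t>-\delta_{\min}$ with $t\ge-T_\nu(\delta)$.
Every such loss is consistent for the balanced error.
\end{theorem}

For each $\nu$, the two losses proved consistent by \citet{Cortes:2025b} are the cases $t=0$ with $\delta_y=\pi_y^{1/(1-\nu)}$ and with $\delta_y=1$.
The shifted family thus survives the change of outer function, while the tempered family does not.

\textbf{Scope}.
The converse in Theorem~\ref{thm:gce} concerns stationary points, and does not exclude further non-convex losses whose global minimisers are correct.
Our results also do not say which consistent loss generalises best from a finite sample, and we have not evaluated~\eqref{eqn:shifted} or~\eqref{eqn:tempered} empirically.

\appendix

\section{Proofs of results on the softmax cross-entropy}

Throughout, write $A_{yj}=e^{\Delta_{yj}}$ and $\omega_y=\alpha_y\pi_y$, and let $e_y$ be the $y$th standard basis vector.

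\subsection{An identity at ties}

The following lemma serves both~\eqref{eqn:loss} and~\eqref{eqn:gce}.
Put $D_y(f)=1+\sum_{j\ne y}A_{yj}e^{\gamma_{yj}(f_j-f_y)}$.
Let $\ell(y,f)=\alpha_y\log D_y$ if $\nu=0$, and $\ell(y,f)=\alpha_y(1-D_y^{-\nu})/\nu$ if $\nu\in(0,1)$.
In both cases the matrix $G$ of \S\ref{sec:markov} has zero row sums, and
\begin{equation}
\label{eqn:generator}
G_{yj}(f)=\omega_y\gamma_{yj}A_{yj}\,e^{\gamma_{yj}(f_j-f_y)}\,D_y(f)^{-1-\nu}>0\qquad(j\ne y).
\end{equation}
Its stationary distribution $Q(f)$ is the only $q\in\mathcal S$ with $\nabla_fC(q,f)=0$.

\begin{lemma}
\label{lem:tie}
Suppose $Q_i(f)=\max_yQ_y(f)$ whenever $i$ is the unique largest coordinate of $f$.
Then, for all distinct $i,j,k$ and all $s>0$,
\begin{equation}
\label{eqn:tie}
\omega_i\,\frac{\gamma_{ij}A_{ij}+(1-\theta(s))\,\gamma_{ik}A_{ik}s^{\gamma_{ik}}}{(1+A_{ij}+A_{ik}s^{\gamma_{ik}})^{1+\nu}}
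=
\omega_j\,\frac{\gamma_{ji}A_{ji}+\theta(s)\,\gamma_{jk}A_{jk}s^{\gamma_{jk}}}{(1+A_{ji}+A_{jk}s^{\gamma_{jk}})^{1+\nu}},
\end{equation}
where
\[
\theta(s)=\frac{\gamma_{ki}A_{ki}s^{-\gamma_{ki}}}{\gamma_{ki}A_{ki}s^{-\gamma_{ki}}+\gamma_{kj}A_{kj}s^{-\gamma_{kj}}}.
\]
\end{lemma}

\begin{proof}
The vector $Q(f)$ is the unique solution of $L-1$ of the equations $G(f)^\top q=0$ together with $\sum_yq_y=1$.
By Cramer's rule, it is real analytic on $\Real^L$.

Suppose $f_i=f_j>f_m$ for all other $m$.
Then $f$ is a limit of vectors with unique largest coordinate $i$, and also of vectors with unique largest coordinate $j$.
So $Q_i(f)=Q_j(f)$.
Such $f$ form a nonempty open subset of the hyperplane $\{f_i=f_j\}$.
By analyticity, $Q_i=Q_j$ on the whole hyperplane.

Next we remove the labels outside $J=\{i,j,k\}$.
Take $f_i=f_j=0$, $f_k=\log s$, and $f_m=-M$ for $m\notin J$.
Let $P=Q(f)/\sum_{y\in J}Q_y(f)$.
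Summing the equations $G^\top P=0$ over $J$ gives
\[
\sum_{m\notin J,\ y\in J}P_mG_{my}=\sum_{y\in J,\ m\notin J}P_yG_{ym}.
\]
As $M\to\infty$, the right side tends to $0$ by~\eqref{eqn:generator}, and hence so does each term on the left.
The $J\times J$ block of $G$ converges to the generator $G'$ obtained by deleting all labels outside $J$ from the loss.
Any limit point $P'$ of $(P_y)_{y\in J}$ is therefore stationary for $G'$.
Thus $P'>0$, and $P'_i=P'_j$.

The balance equations of $G'$ at $i$ and at $k$ are
\[
P'_i(G'_{ij}+G'_{ik})=P'_jG'_{ji}+P'_kG'_{ki},
\qquad
P'_k(G'_{ki}+G'_{kj})=P'_iG'_{ik}+P'_jG'_{jk}.
\]
We have $G'_{ki}/(G'_{ki}+G'_{kj})=\theta(s)$.
Eliminating $P'_k$ and cancelling $P'_i=P'_j$ gives
$G'_{ij}+(1-\theta(s))G'_{ik}=G'_{ji}+\theta(s)G'_{jk}$, which is~\eqref{eqn:tie}.
\end{proof}

\subsection{The characterisation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
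Sufficiency follows from Theorem~\ref{thm:regret}, which is proved independently below.
For necessity, suppose $\ell$ is consistent.

\emph{Step 1: a pointwise condition.}
Given $q\in\mathcal S$, take two points $x_0,x_1$, and set $\Pr(x_0\mid y)=q_y/2$ and $\Pr(x_1\mid y)=1-q_y/2$.
Then $\mu(x_0)>0$ and $q(x_0)=q$.
Using any minimising sequence of scores at $x_1$, we see from~\eqref{eqn:regrets} that consistency implies:
\begin{quote}
(P) If $C(q,f^n)\to C^*(q)$ and every $f^n\in\Real^L$ has unique largest coordinate $j$, then $q_j=\max_yq_y$.
\end{quote}

\emph{Step 2: $\beta_{ij}=\gamma_{ij}$.}
Suppose $\beta_{ij}\ne\gamma_{ij}$ for some $i\ne j$.
Take $f_i=z$ and $f_j=z+1$, with $z\to\pm\infty$ chosen so that $\gamma_{ij}f_j-\beta_{ij}f_i\to-\infty$.
Take the other scores below $z$, and so negative that their terms in $\ell(i,f)$ also vanish in the limit.
Then $C(e_i,f)\to0=C^*(e_i)$, while $j$ is the unique largest coordinate.
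This contradicts (P).

Now~\eqref{eqn:stationary} applies.
By (P) for constant sequences, the hypothesis of Lemma~\ref{lem:tie} holds, so we have~\eqref{eqn:tie} with $\nu=0$.

\emph{Step 3: the limit $s\to\infty$.}
The function $\theta$ has a limit $\theta_\infty\in[0,1]$, and~\eqref{eqn:tie} gives
\begin{equation}
\label{eqn:infty}
\omega_i\gamma_{ik}(1-\theta_\infty)=\omega_j\gamma_{jk}\theta_\infty .
\end{equation}
This excludes $\theta_\infty\in\{0,1\}$, so $\gamma_{ki}=\gamma_{kj}$.
As the triple was arbitrary, $\gamma_{yj}=\gamma_y$ depends only on $y$, and $\theta=A_{ki}/(A_{ki}+A_{kj})$ is constant in $s$.
Define $\delta_y=\omega_y\gamma_y$, which is the formula for $\alpha_y$ in~\eqref{eqn:family}.
Then~\eqref{eqn:infty} reads $A_{ki}/\delta_i=A_{kj}/\delta_j$.
Hence there are $B_y>0$ with $A_{yj}=\delta_j/B_y$ for all $j\ne y$, and $\theta=\delta_i/(\delta_i+\delta_j)$.

\emph{Step 4: the limit $s\to0$.}
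Now~\eqref{eqn:tie} gives $\delta_i\delta_j/(B_i+\delta_j)=\delta_i\delta_j/(B_j+\delta_i)$.
So $t=B_y-\delta_y$ does not depend on $y$, and $t>-\delta_{\min}$ because every $B_y>0$.
This proves~\eqref{eqn:family}.

\emph{Step 5: finite $s$.}
Substituting~\eqref{eqn:family} into~\eqref{eqn:tie} and dividing by $\delta_i\delta_j/(\delta_i+\delta_j)$ leaves
\[
1-\frac{t}{\delta_i+\delta_j+t+\delta_ks^{\gamma_i}}
=
1-\frac{t}{\delta_i+\delta_j+t+\delta_ks^{\gamma_j}}.
\]
If $t\ne0$, taking $s=2$ gives $\gamma_i=\gamma_j$ for every pair $i,j$.
\end{proof}

\subsection{The regret bound}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
We show that for all $q\in\mathcal S$, $f\in\Real^L$ and labels $i,j$,
\begin{equation}
\label{eqn:pointwise}
f_j\ge f_i\ \text{ and }\ \epsilon:=q_i-q_j>0
\quad\Longrightarrow\quad
C(q,f)-C^*(q)\ge\epsilon^2/K.
\end{equation}
The theorem then follows from~\eqref{eqn:regrets} and Jensen's inequality, on taking $i\in\argmax_yq_y(x)$ and $j=h_f(x)$.

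It suffices to treat $q>0$.
Indeed, $q^\eta=(1-\eta)q+\eta\mathbf 1/L$ satisfies $C^*(q^\eta)\ge(1-\eta)C^*(q)$ because the loss is nonnegative.
So~\eqref{eqn:pointwise} for $q^\eta$ implies it for $q$ as $\eta\downarrow0$.

With $Z_y(f)=\sum_k\delta_ke^{\gamma_yf_k}$, the parameters~\eqref{eqn:family} give
\begin{equation}
\label{eqn:risk}
C(q,f)=\sum_y\frac{\delta_yq_y}{\gamma_y}\log\frac{Z_y(f)\,e^{-\gamma_yf_y}+t}{\delta_y+t}.
\end{equation}

\emph{Step 1: minimisers order $i$ and $j$ correctly.}
The function $C(q,\cdot)$ is invariant under adding a constant to all logits, and tends to infinity with $\max_yf_y-\min_yf_y$.
It therefore has a minimiser $f^*$.
If $t=0$, the equation $\partial C/\partial f_k=0$ reads
\[
q_k=\sum\nolimits_y\frac{\delta_yq_y}{Z_y(f^*)}\,e^{\gamma_yf^*_k}.
\]
The right side is one increasing function, the same for all $k$, evaluated at $f^*_k$.
So $f^*_i>f^*_j$.

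If instead all scales equal $\gamma$, write $Z$ for the common value of the $Z_y(f^*)$, and $v_k=e^{\gamma f^*_k}/Z$.
The same equation now reads
\[
\frac{q_k}{1+tv_k}=\Lambda v_k,\qquad\Lambda=\sum\nolimits_y\frac{\delta_yq_y}{1+tv_y}>0.
\]
Hence $q_i-q_j=\Lambda(v_i-v_j)(1+t(v_i+v_j))$.
The last factor is positive, since $v_i+v_j\le1/\delta_{\min}$ and $t>-\delta_{\min}$.
Again $f^*_i>f^*_j$.

In both cases, the segment from $f$ to $f^*$ contains a point $g$ with $g_i=g_j$.
By convexity, $C(q,g)\le C(q,f)$.
It remains to find $g'$ with $C(q,g)-C(q,g')\ge\epsilon^2/K$.

\emph{Step 2: breaking the tie.}
We move mass between two coordinates, as \citet{Mao:2023} do for the standard cross-entropy.
Write $\bar\gamma=\gamma_{\max}$, and put
\[
v=\frac{e^{\bar\gamma g_i}}{\sum_k\delta_ke^{\bar\gamma g_k}}\le\frac1{2\delta_{\min}},
\qquad
\kappa=\frac{tv}{1+tv},
\qquad
\sigma=\frac{\epsilon}{1+\kappa_+}.
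\]
Since $tv>-1/2$, we have $\kappa\in(-1,1)$.
Let $a=\sigma\delta_{\min}/\delta_i$ and $a'=\sigma\delta_{\min}/\delta_j$.
Then $\delta_ia=\delta_ja'$ and $a,a'\le\sigma\le\epsilon<1$.
Define $g'$ by
\[
g'_i=g_i+\log(1+a)/\bar\gamma,\qquad g'_j=g_j+\log(1-a')/\bar\gamma,
\]
leaving the other coordinates unchanged.
We claim that
\begin{equation}
\label{eqn:gain}
\bar\gamma\,[C(q,g)-C(q,g')]\ge\delta_iq_i\log\frac{1+a}{1+\kappa a}+\delta_jq_j\log\frac{1-a'}{1-\kappa a'}.
\end{equation}
If all scales agree, then $Z_y(g')=Z_y(g)$.
Only the terms $y=i,j$ of~\eqref{eqn:risk} change, and~\eqref{eqn:gain} holds with equality.
If $t=0$, then $\kappa=0$.
With $r=\gamma_y/\bar\gamma\le1$, the inequality $(1+z)^r\le1+rz$ gives
\[
Z_y(g')-Z_y(g)=e^{\gamma_yg_i}\big[\delta_i((1+a)^r-1)+\delta_j((1-a')^r-1)\big]\le0.
\]
In this case $C(q,f)$ equals $\sum_y\delta_yq_y(\gamma_y^{-1}\log Z_y(f)-f_y)$ up to a constant, so~\eqref{eqn:gain} follows.

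\emph{Step 3: bounding the gain.}
The right side of~\eqref{eqn:gain} equals
\[
\sigma\delta_{\min}\int_\kappa^1\Big[\frac{q_i}{1+\lambda a}-\frac{q_j}{1-\lambda a'}\Big]\,d\lambda .
\]
For $\lambda\in(-1,0)$, the integrand is at least $\epsilon>0$.
For $\lambda\in[0,1]$, it is at least
\[
\frac{q_i}{1+\lambda\sigma}-\frac{q_j}{1-\lambda\sigma}
=\frac{\epsilon-(q_i+q_j)\lambda\sigma}{1-\lambda^2\sigma^2}\ge\epsilon-\lambda\sigma .
\]
Integrating over $[\kappa_+,1]$, the right side of~\eqref{eqn:gain} is at least
\[
\frac{\delta_{\min}\epsilon^2}{2}\cdot\frac{1-\kappa_+}{1+\kappa_+}
=\frac{\delta_{\min}\epsilon^2}{2(1+2t_+v)}
\ge\frac{\delta_{\min}\epsilon^2}{2(1+t_+/\delta_{\min})}
=\frac{\bar\gamma\,\epsilon^2}{K}.\qedhere
\]
\end{proof}

\subsection{Separable data, post-hoc offsets and general costs}

\begin{proof}[Proof of Corollary~\ref{cor:separable}]
The loss is the tempered loss with $\gamma_y=1/\rho_y$ and $\delta_y=\pi_y/\rho_y$, so it is consistent.

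Let $m(W)=\min_{n,\,j\ne y_n}(w_{y_n}-w_j)^\top\Phi(x_n)/\rho_{y_n}$.
The point $\widehat W$ is the unique element of least norm in the nonempty closed convex set $\{m\ge1\}$.
By homogeneity, $\widehat W/\|\widehat W\|_F$ is the unique maximiser of $m$ on the unit ball, with some value $m^*>0$.
There are constants $k_1,k_2>0$ such that the empirical risk satisfies
\[
k_1\min(1,e^{-m(W)})\le\widehat R(W)\le k_2e^{-m(W)}\qquad\text{for all }W.
\]
Thus $\widehat R(W_M)\le k_2e^{-Mm^*}$, and $m(W_M)\ge Mm^*-\log(k_2/k_1)$ for large $M$.
Every limit point of $W_M/M$ therefore maximises $m$ on the unit ball.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:posthoc}]
As a function of $f+b$, the loss is a pairwise margin loss with margins $\Delta_{yj}-b_j+b_y$.
By Theorem~\ref{thm:main}, the procedure is consistent if and only if, for $\delta_y=\alpha_y\pi_y$ and some $t>-\delta_{\min}$,
\[
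\Delta_{yj}=\big[-\log(\delta_y+t)-b_y\big]+\big[\log\delta_j+b_j\big]\qquad(j\ne y).
\]
For $L\ge3$, a decomposition $\Delta_{yj}=r_y+r'_j$ is unique up to moving a constant from $r$ to $r'$.
The display is therefore equivalent to the existence of such a decomposition with
\[
e^{-m_y}=1+t/\delta_y,\qquad b_y=r'_y-\log\delta_y+\mathrm{const}.
\]
So every $m_y$ has the sign of $-t$.
Conversely, if all $m_y=0$, take $t=0$ and any $\delta$.
If they share a nonzero sign, the solutions are given by any $t$ of the opposite sign and $\delta_y=|t|/|1-e^{-m_y}|$.
These satisfy $\delta_y+t=\delta_ye^{-m_y}>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:costs}]
Suppose $\ell$ is consistent for $c$.
Step 1 in the proof of Theorem~\ref{thm:main} gives (P), now with the conclusion that $j$ minimises $\sum_y\pi_yq_yc(y,\cdot)$.
For $q=e_i$ the only minimiser is $i$, so Step 2 again gives $\beta_{yj}=\gamma_{yj}$.
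The analytic function
\[
F(f)=\sum\nolimits_y\pi_yQ_y(f)\,\big(c(y,i)-c(y,j)\big)
\]
is nonpositive where $i$ is the unique largest coordinate, and nonnegative where $j$ is.
As in Lemma~\ref{lem:tie}, it vanishes on the whole hyperplane $\{f_i=f_j\}$.

Take $k\notin\{i,j\}$ and $f=ze_k$, and let $z\to\infty$.
For $m\ne k$, \eqref{eqn:generator} gives $G_{km}\to0$ and $G_{mk}\to\omega_m\gamma_{mk}>0$.
The balance equation $\sum_{m\ne k}Q_mG_{mk}=Q_k\sum_{m\ne k}G_{km}$ then forces $Q(f)\to e_k$.
Since $F(f)=0$, we obtain $c(k,i)=c(k,j)$.
So $c(y,j)=c_y$ for all $j\ne y$.

For costs of this form, let $N=\sum_y\pi_yc_y$.
Let $\mu'$ and $q'(x)$ be the marginal and the class-probabilities under the priors $\pi_yc_y/N$.
The regret for $c$ is $N\,\E_{\mu'}[\max_yq'_y-q'_{h_f}]$, and
\[
R_\ell(f)=N\,\E_{\mu'}\sum\nolimits_yc_y^{-1}q'_y\,\ell(y,f).
\]
Every value of $q'$ in $\mathcal S$ occurs at an atom, by the same two-point construction.
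The pointwise arguments for Theorems~\ref{thm:main} and~\ref{thm:regret} never use $\sum_y\pi_y=1$.
They thus apply with $c_y^{-1}$ in place of $\pi_y$, and give both directions.
\end{proof}

\section{On the consistency of the generalised cross-entropy}

\begin{proof}[Proof of Theorem~\ref{thm:gce}]
\emph{Step 1: the form of the parameters.}
Suppose the loss is first-order consistent.
Lemma~\ref{lem:tie} applies with $\gamma_{yj}=\gamma_y$, and $\theta=A_{ki}/(A_{ki}+A_{kj})$ is constant.
As $s\to\infty$, the two sides of~\eqref{eqn:tie} are asymptotic to positive multiples of $s^{-\nu\gamma_i}$ and $s^{-\nu\gamma_j}$.
So all scales equal some $\gamma$.

Put $u=s^\gamma$.
Taking the logarithmic derivative of~\eqref{eqn:tie} in $u$ gives the identity of rational functions
\[
\frac1{u+n_i}-\frac{1+\nu}{u+d_i}=\frac1{u+n_j}-\frac{1+\nu}{u+d_j},
\]
where
\[
n_i=\frac{A_{ij}}{(1-\theta)A_{ik}},\quad
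n_j=\frac{A_{ji}}{\theta A_{jk}},\quad
d_i=\frac{1+A_{ij}}{A_{ik}},\quad
d_j=\frac{1+A_{ji}}{A_{jk}}.
\]
Since $\nu>0$, the left side has exactly one pole with negative residue, namely $-d_i$, even if $n_i=d_i$.
The same holds for $-d_j$ on the right.
Hence $d_i=d_j$, and then $n_i=n_j$.
The latter says
\begin{equation}
\label{eqn:cycle}
A_{ij}A_{jk}A_{ki}=A_{ji}A_{ik}A_{kj}.
\end{equation}
Together, the two equalities show that
\[
\xi_{ij}:=\frac{A_{kj}}{A_{ki}}=\frac{A_{ij}(1+A_{ji})}{A_{ji}(1+A_{ij})}
\]
does not depend on $k$.
Clearly $\xi_{ij}\xi_{ji}=1$, and $\xi_{ij}\xi_{jk}\xi_{ki}=1$ by~\eqref{eqn:cycle}.
So $\xi_{ij}=\delta_j/\delta_i$ for some $\delta>0$, and $A_{yj}=\delta_j/B_y$ for some $B>0$.
The equality $d_i=d_j$ becomes $B_i+\delta_j=B_j+\delta_i$, so $B_y=\delta_y+t$ with $t>-\delta_{\min}$.

Finally, letting $s\to0$ in~\eqref{eqn:tie} gives $\omega_y\propto\delta_y(\delta_y+t)^{-\nu}$.
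Since $\nu<1$, rescaling $(\delta,t)$ makes this an equality without changing the margins.

\emph{Step 2: the range of $t$.}
Take any loss of this form with $t>-\delta_{\min}$.
Let
\[
v_y=\frac{e^{\gamma f_y}}{\sum_k\delta_ke^{\gamma f_k}},\qquad
V=\Big\{v\ge0:\sum\nolimits_y\delta_yv_y=1\Big\},\qquad
\phi(z)=z^{1-\nu}(1+tz)^{1+\nu}.
\]
As $f$ varies, $v$ ranges over the positive points of $V$.
Also $1+tv_y>0$ on all of $V$.
By~\eqref{eqn:generator}, $\phi(v_y)G_{yj}=\gamma\delta_y\delta_jv_yv_j$ is symmetric in $y\ne j$.
Hence $Q_y(f)\propto\phi(v_y)$.

For $v\in V$ with $v_j>0$ and $v_i=\rho v_j$, $\rho>1$, we have
\begin{equation}
\label{eqn:threshold}
\phi(v_i)\ge\phi(v_j)
\iff\rho^p(1+t\rho v_j)\ge1+tv_j
\iff-t\le\frac{\rho^p-1}{v_j(\rho^{1+p}-1)}.
\end{equation}
Moreover, $1/v_j\ge\delta_i\rho+\delta_j\ge\delta_{(1)}\rho+\delta_{(2)}$.
So if $t\ge-T_\nu(\delta)$, then
\begin{equation}
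\label{eqn:order}
v_i\ge v_j\implies\phi(v_i)\ge\phi(v_j)\qquad\text{for all }v\in V,
\end{equation}
the cases $v_j=0$ and $v_i=v_j$ being trivial.
This gives first-order consistency.

If $t<-T_\nu(\delta)$, choose $\rho>1$ at which the ratio defining $T_\nu(\delta)$ is below $-t$.
Let $i,j$ be the labels of $\delta_{(1)},\delta_{(2)}$, set $v_i=\rho v_j$, and let the other coordinates be positive and tend to $0$.
Then $1/v_j\to\delta_{(1)}\rho+\delta_{(2)}$.
Eventually $i$ is the unique largest coordinate, while $Q_i<Q_j$ by~\eqref{eqn:threshold}.
So the loss is not first-order consistent.

\emph{Step 3: consistency.}
Assume $t\ge-T_\nu(\delta)$.
In terms of $v$, the conditional risk is
\[
C(q,v)=\frac1\nu\sum_y\omega_yq_y-\frac1\nu\sum_y\delta_yq_y\Big(\frac{v_y}{1+tv_y}\Big)^\nu .
\]
This extends continuously to the compact set $\mathcal S\times V$, so $C^*(q)=\min_{v\in V}C(q,v)$ is continuous.

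The function $\nu^{-1}(z/(1+tz))^\nu$ has derivative $1/\phi(z)$, which is positive, and infinite at $z=0$.
By moving mass between two coordinates, a minimiser $v$ must therefore have the same support as $q$.
On that support, the Lagrange condition gives $q_y=\Lambda\phi(v_y)$ for some $\Lambda>0$.
Off the support, both sides vanish.
By~\eqref{eqn:order}, every largest coordinate of a minimiser is a largest coordinate of $q$.

Fix $\epsilon\in(0,1)$.
The triples $(q,v,j)$ with $v_j=\max_yv_y$ and $\max_yq_y-q_j\ge\epsilon$ form a compact set.
On it, $C(q,v)-C^*(q)$ is continuous and positive, and hence at least some $\eta(\epsilon)>0$.
By~\eqref{eqn:regrets},
\[
\reg_\BER(f)\le\epsilon+\frac{\reg_\ell(f)}{L\,\eta(\epsilon)}.
\]
As $\epsilon$ was arbitrary, the loss is consistent.
\end{proof}

\end{document}
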